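# Limits of Stable Saturation in Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear program with a bounded feasible set, a constraint which is strongly saturated or nonsaturated remains so under small enough changes of the costs. We show how small these changes may have to be, even at the most favorable cost vector. For $n\ge 23$ and $k\ge2$, we construct a simple $n$-dimensional polytope with at most $9nk$ facets and the following property. Within Euclidean distance $4k^{-\lfloor (n-19)/4\rfloor}$ of *every* unit cost vector, *every* constraint is nonsaturated for one cost vector and, for another, cannot be removed without lowering the optimal value. This distance cannot be reduced below $\frac12(52k)^{-\lfloor n/2\rfloor}$. For one prescribed constraint among $m$, in fixed dimension $n\ge3$, the largest stability radius that can be guaranteed at some unit cost vector has exact order $m^{-\lfloor (n-1)/2\rfloor}$.

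**Key Words.** Linear programming, saturation, excess information, stability radius, parametric optimization.

## 1. Introduction

When a linear program is solved repeatedly with slightly different costs, it is natural to discard the constraints which play no role near the nominal cost vector. Goberna, Jornet and Molina (Ref. 1) gave the qualitative theory of this operation in terms of saturation, a notion which goes back to Ref. 2. The present paper asks how far their results can be made quantitative.

Let $\sigma=\{a_s'x\ge b_s,\ s\in T\}$ be a system of $m$ inequalities in $\mathbb R^n$ whose solution set $F$ is nonempty and bounded. For $c\ne0_n$, consider the problem

$$(\mathrm P(c))\qquad \inf\ c'x,\qquad \text{s.t.}\quad a_s'x\ge b_s,\quad s\in T,$$

with value $v(c)$ and optimal set $F^*(c)$. Let $H_s=\{x\mid a_s'x=b_s\}$. As in Ref. 1, the constraint $s$ is *saturated* at $c$ if $F^*(c)\cap H_s\neq\emptyset$, *strongly saturated* if $F^*(c)\subset H_s$, and *nonsaturated* if $F^*(c)\cap H_s=\emptyset$. We call it *indispensable* at $c$ if its removal strictly lowers the value. By Proposition 4.1 in Ref. 1, an indispensable constraint is strongly saturated.

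Propositions 5.1 and 5.2 in Ref. 1 imply that, if $s$ is strongly saturated or nonsaturated at $c$, then the radius

$$\rho_s(c)=\inf\{\|\tilde c-c\|\ \mid\ \tilde c\neq0_n,\ s\text{ is saturated at exactly one of }c,\tilde c\}$$

is positive. Here the norm is Euclidean and $\inf\emptyset=+\infty$. It is easy to make $\rho_s(c)$ small for a particular $c$. We therefore allow the nominal cost vector to be chosen as favorably as possible, and study

$$R_s=\sup_{\|c\|=1}\rho_s(c).$$

In Section 3 we bound $R_s$ from below in terms of $n$ and $m$ alone. In Section 4 we show that these bounds have the right order as $m\to\infty$. In particular, the smallest possible $R_s$ has order $m^{-\lfloor(n-1)/2\rfloor}$ for fixed $n\ge3$.

The examples of Section 4 still contain constraints which can be ignored on large sets of costs, and one might expect this of every linear program. The main result, Proposition 5.1, shows otherwise. For $n\ge23$, it gives a nondegenerate program with at most $18n$ constraints such that every proper subsystem returns a wrong optimal value within an exponentially small distance of any unit cost vector. Only two cost coefficients need to be perturbed. Thus the recommendation in Ref. 1, that only stably nonsaturated constraints be ignored in re-optimization, can leave nothing to ignore, whatever the nominal costs are.

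Constraints which are saturated for all costs were characterized in Ref. 3. The work closest to ours concerns parametric programs with exponentially many optimal vertices (Refs. 4–6). Black (Ref. 7) used thin normal cones to force long simplex paths, and Black and Xue (Ref. 8) recently found polytopes on which all the coherent monotone paths for a given objective are exponentially long. These results count vertices and do not control how the changes of status are shared among the constraints. Paths which use the variables in a balanced way occur in lower bounds for history-based pivot rules (Ref. 9), but these are simplex paths for one fixed cost vector. In the positive direction, Ref. 10 gives smoothed bounds for the stability radius of an optimal vertex of a 0/1 polytope. We know of no earlier parametric program in which *each* constraint changes status exponentially often.

Several of our tools are adapted from earlier work. The chains of Section 4 are a variant of the folding construction of Ben-Tal and Nemirovski (Ref. 11), and of the deformed products of Bach, Disser, Huiberts and Mosis (Ref. 12), which project onto equally spaced points of a parabola. Flattening a polytope to exploit a single large shadow is a known device (see Ref. 8, and the argument of Welzl recalled in Ref. 13). The splitting of variables in Section 5 is that of Balas (Ref. 14). The main new step is a perturbation which makes each constraint indispensable in turn.

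## 2. Preliminaries

Let $B$ be the closed unit ball, and let $\operatorname{inr}C$ be the inradius of a convex set $C$. A Slater point of a system is a point which satisfies all its inequalities strictly. We use two published results.

The first is Kadets' theorem (Ref. 15): if $B$ is covered by closed convex sets $C_1,\dots,C_K$ with nonempty interiors, then $\sum_i\operatorname{inr}C_i\ge1$.

The second is a consequence of the upper bound theorem (Ref. 16): a polytope in $\mathbb R^n$ of dimension at most $j\le n$, with at most $m$ facets, $m\ge n+1$, has at most $2\binom m{\lfloor j/2\rfloor}$ vertices.

The next lemma collects standard stability facts.

**Lemma 2.1.** (i) If $s$ is nonsaturated, strongly saturated or indispensable at $c$, then it has the same property at every $\tilde c$ close enough to $c$.

(ii) Let $\sigma$ have a Slater point, and let the coefficients of the systems $\sigma^r$ converge to those of $\sigma$. Then, for large $r$, their feasible sets are nonempty and uniformly bounded. Their values at $c$ converge to $v(c)$, and all cluster points of their optimal solutions belong to $F^*(c)$. If $s$ is nonsaturated (indispensable) at $c$ in $\sigma$, then the same is true in $\sigma^r$ for large $r$.

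**Proof.** (i) Nonoptimal vertices remain nonoptimal, so $F^*(\tilde c)\subset F^*(c)$ for $\tilde c$ near $c$. This proves the first two cases. The constraint $s$ is indispensable exactly when some $x$ satisfies all the other constraints and $c'x<v(c)$. This inequality persists because $v$ is continuous.

(ii) An unbounded sequence of feasible points would give a recession direction of $F$. Limits of feasible points belong to $F$. Each Slater point is eventually feasible, and the Slater points are dense in $F$. These facts give the convergence statements, and hence the persistence of nonsaturation. If $s$ is indispensable, move the point $x$ above slightly towards a Slater point. It then satisfies the other constraints strictly, and so it also serves for $\sigma^r$. $\square$

Let $u:\mathbb R\to\mathbb R^2$ be the 4-periodic function which is affine between consecutive integers and satisfies

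$$u(0)=(0,1)',\quad u(1)=(1,0)',\quad u(2)=(0,-1)',\quad u(3)=(-1,0)'.$$

It runs through the unit circle of the $\ell_1$ norm and is $\sqrt2$-Lipschitz. We put $c(t)=(u(t),0_{n-2})$. Given $\eta>0$, the *flattened* system $\sigma[\eta]$ is obtained from $\sigma$ by the change of variables which replaces $F$ with

$$\{(\xi,\eta\zeta)\mid(\xi,\zeta)\in F\}\subset\mathbb R^2\times\mathbb R^{n-2}.$$

**Lemma 2.2.** Let $\Delta>0$, and let $E\subset\mathbb R$ be 4-periodic and finite modulo 4. For every small enough $\eta>0$ and every unit vector $c$, there is a closed interval $I$ of length $\Delta$ with the following property. For each $t\in E\cap I$ there exists $\tilde c\ne0_n$ such that:

(i) $\|\tilde c-c\|\le2\Delta$, and $\tilde c$ differs from $c$ only in its first two coordinates;

(ii) every constraint which is nonsaturated, strongly saturated or indispensable at $c(t)$ in $\sigma$ has the same property at $\tilde c$ in $\sigma[\eta]$.

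**Proof.** Write $c=(ru(t_0),g)$, with $0\le r\le\sqrt2$ and $\|g\|\le1$. Center $I$ at $t_0$ and put $\tilde c=((r+\Delta)u(t),g)$. Then

$$\|\tilde c-c\|\le\Delta+r\sqrt2\,\Delta/2\le2\Delta.$$

Minimizing $\tilde c$ subject to $\sigma[\eta]$ is equivalent to minimizing $(u(t),\eta g/(r+\Delta))$ subject to $\sigma$. The latter vector is within $\eta/\Delta$ of $c(t)$. It remains to apply Lemma 2.1(i) to the finitely many vectors $c(t)$, $t\in E$. $\square$

## 3. Existence

We first show that moderately stable classifications always exist. Let $K$ be the number of vertices of $F$, and let $K_s$ be the number of those which lie in $H_s$.

**Proposition 3.1.** (i) $R_s\ge1/(2K_s)$ for every $s\in T$, with $1/0=+\infty$.

(ii) There exist a unit vector $c$ and a vertex $x^*$ such that $F^*(\tilde c)=\{x^*\}$ whenever $\|\tilde c-c\|<1/K$.

**Proof.** For a vertex $x$, let $C_x$ be the set of those $c\in B$ for which $x$ minimizes $c$ on $F$. It is the intersection of $B$ with a full-dimensional closed convex cone.

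(i) We may assume that $R_s$ is finite. Take $\varepsilon>R_s$. By homogeneity, $\rho_s(c)<\varepsilon$ for all $c\in B\setminus\{0_n\}$. Such a $c$ saturates $s$ exactly when it belongs to $C_x$ for some vertex $x\in H_s$. Hence each of these $K_s$ sets has inradius at most $\varepsilon$. Moreover, the sets $C_x+\varepsilon B$ cover $B$, because projection onto a cone does not increase the norm.

If $y+rB\subset C_x+\varepsilon B$ with $r>\varepsilon$, then comparison of support functions gives $y+(r-\varepsilon)B\subset C_x$. Thus $\operatorname{inr}(C_x+\varepsilon B)\le2\varepsilon$, and Kadets' theorem gives $2\varepsilon K_s\ge1$.

(ii) The $K$ sets $C_x$ cover $B$, so one of them contains a ball of radius $1/K$. Its center has norm at most one. Hence the corresponding cone contains a ball of the same radius with a unit center. In the interior of that cone the optimal solution is unique. $\square$

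**Corollary 3.1.** (i) Every constraint satisfies

$$R_s\ge\frac1{4\binom m{\lfloor(n-1)/2\rfloor}}.$$

(ii) If $\dim F=n$ and no constraint is redundant, then

$$\sum_{s\in T}\frac1{R_s}\le4n\binom m{\lfloor n/2\rfloor}.$$

**Proof.** (i) If $F\subset H_s$ or $F\cap H_s=\emptyset$, then $R_s=+\infty$. Otherwise $F\cap H_s$ is a polytope of dimension at most $n-1$, and the upper bound theorem applies.

(ii) A small generic perturbation of the right-hand side makes $F$ simple. Each facet contains a point at which all the other inequalities are strict, so it moves only slightly in the Hausdorff metric. Its number of vertices therefore does not decrease. Each vertex of the perturbed polytope lies in $n$ facets, whence $\sum_sK_s\le2n\binom m{\lfloor n/2\rfloor}$. Now apply Proposition 3.1(i). $\square$

## 4. Instability

Let $z(t)=\operatorname{dist}(t,2\mathbb Z)\in[0,1]$. This function is 1-Lipschitz, and $z(kz(t))=z(kt)$ for every integer $k$. Moreover,

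$$(|u_1(t)|,|u_2(t)|)'=(z(t),1-z(t))'=u(z(t)).$$

For $y\in\mathbb R^2$ and $\lambda\in\mathbb R$, define

$$q_{y,\lambda}(t)=u(t)'y+\lambda\varphi(t),\qquad \varphi(t)=1-z(t)+z(t)^2\in[3/4,1].$$

This expression is linear in $(y,\lambda)$. Between consecutive integers it is a polynomial in $t$ of degree at most two, in which $t^2$ has coefficient $\lambda$. Its restriction to any such interval determines $y$.

For $\tau\notin\mathbb Z$, let $p(\tau)\in\mathbb R^2$ be the vector such that $q_{p(\tau),1}(t)=(t-\tau)^2$ on $[\lfloor\tau\rfloor,\lceil\tau\rceil]$. For $0<\tau<1$ we have

$$p(\tau)=((1-\tau)^2-1,\ \tau^2-1)',$$

which describes a translate of the parabolic arc in Example 3.1 of Ref. 1.

Given an integer $k\ge2$, a *link* $y\succ_kw$ of *weight* $\lambda$ is the following system of linear inequalities in $(y,w,\lambda)$:

$$k^2q_{y,\lambda}(j/k)\ge q_{w,\lambda}(z(j)),\qquad j=0,\dots,k.$$

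The link is called *full* if $j$ ranges instead over $0,\dots,4k-1$.

**Lemma 4.1.** (i) If $y\succ_kw$ with weight $\lambda$, then $k^2q_{y,\lambda}(t)\ge q_{w,\lambda}(z(kt))$ for all $t\in[0,1]$. If the link is full, this holds for all $t\in\mathbb R$.

(ii) If $k\tau\notin\mathbb Z$, then the full link $p(\tau)\succ_kp(z(k\tau))$ of weight 1 holds. Exactly two of its inequalities are binding, those with $j\equiv\lfloor k\tau\rfloor$ or $j\equiv\lceil k\tau\rceil \pmod{4k}$.

**Proof.** (i) On $[j/k,(j+1)/k]$, the coefficient of $t^2$ on both sides is $k^2\lambda$. Their difference is therefore affine, and it is nonnegative at the endpoints. Both sides are 4-periodic.

(ii) Each of the reflections $t\mapsto-t$ and $t\mapsto2-t$ preserves $z(t)$ and $z(kt)$, and changes the sign of one coordinate of $u(t)$. So we may assume that $0<\tau<1$. Both coordinates of $p(\tau)$ are then negative, and

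$$k^2q_{p(\tau),1}(t)\ \ge\ k^2q_{p(\tau),1}(z(t))=k^2(z(t)-\tau)^2\ \ge\ (z(kt)-z(k\tau))^2 .$$

The last expression equals $q_{p(z(k\tau)),1}(z(kt))$. The first inequality is an equality only for $t\in[0,1]$ modulo 4. At $t=j/k\in[0,1]$, the second is an equality exactly when $|j-k\tau|<1$. $\square$

**Lemma 4.2.** Let $y^0\succ_{k_1}y^1\succ_{k_2}\cdots\succ_{k_L}y^L$ be a chain of links of weight $\lambda\ge0$, with $q_{y^L,\lambda}\ge0$ on $[0,1]$. Let $t\in[0,1]$, or let $t\in\mathbb R$ if the first link is full. Put $t_0=t$ and $t_i=z(k_1\cdots k_it)$ for $i\geq1$.

(i) Every $q_{y^i,\lambda}$ is nonnegative on $[0,1]$, and

$$(k_1\cdots k_L)^2q_{y^0,\lambda}(t)\ge q_{y^L,\lambda}(t_L)\ge0.$$

(ii) If $0<t_L<1$ and $q_{y^0,\lambda}(t)=0$, then $y^i=\lambda p(t_i)$ for all $i$. Conversely, if $0<t_L<1$, these vectors form a chain and $q_{y^0,\lambda}(t)=0$.

**Proof.** Statement (i) follows by iterating Lemma 4.1(i).

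In (ii), no $t_i$ is an integer, since otherwise $t_L\in\{0,1\}$. The iterated inequality gives $q_{y^i,\lambda}(t_i)=0$ for all $i$. Thus $t_i$ is an interior zero of a nonnegative polynomial of degree at most two, which must equal $\lambda(\,\cdot-t_i)^2$. Hence $y^i=\lambda p(t_i)$. The converse follows from Lemma 4.1(ii) and homogeneity. $\square$

Two observations will be used below.

First, a chain as in Lemma 4.2 whose first link is full is bounded in terms of $\lambda$. Nonnegativity at the integers gives $\|y^0\|_\infty\le\lambda$ and bounds each coordinate of $y^i$ below by $-\lambda$. The inequalities $j=0,1$ of each link then give upper bounds in succession.

Second, if $\lambda>0$ and $w\le0_2$, then all the inequalities of $0_2\succ_kw$ are strict. Indeed, their left sides are at least $3\lambda$ and their right sides are at most $\lambda$.

**Proposition 4.1.** Let $d\ge1$, $n\in\{2d+1,2d+2\}$ and $k\ge2$. There is a system of at most $(d+3)(k+1)$ inequalities defining a polytope in $\mathbb R^n$, one of which satisfies $R_s\le4k^{-d}$.

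**Proof.** Take the variables $y^0,\dots,y^{d-1}\in\mathbb R^2$ and $\mu\in\mathbb R$, with $y^0$ as the first two coordinates. Impose

$$y^0\succ_ky^1\succ_k\cdots\succ_ky^d:=\mu p(1/4)+(1-\mu)p(3/4),\qquad 0\le\mu\le1,$$

with weight 1 and with the first link full. If $n=2d+2$, add a variable restricted to $[0,1]$. There are at most $4k+(d-1)(k+1)+4=(d+3)(k+1)$ inequalities.

On $[0,1]$ we have

$$q_{y^d,1}(\theta)=\mu(\theta-1/4)^2+(1-\mu)(\theta-3/4)^2\ge0.$$

Minimizing $c(t)$ amounts to minimizing $q_{y^0,1}(t)$. By Lemma 4.2, if $z(k^dt)=3/4$, the minimum is zero and forces $\mu=0$. If $z(k^dt)=1/4$, it is zero and forces $\mu=1$. So the constraint $\mu\ge0$ is strongly saturated in the first case and nonsaturated in the second.

Both cases occur in every closed interval of length $\Delta=2k^{-d}$. The conclusion follows from Lemma 2.2. $\square$

**Corollary 4.1.** Let $n\ge3$, $d=\lfloor(n-1)/2\rfloor$ and $m\ge3(d+3)$. The infimum $R$ of $R_s$, over all systems of at most $m$ inequalities defining a polytope in $\mathbb R^n$ and over all their constraints, satisfies

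$$\frac14\Big(\frac d{em}\Big)^d\le R\le4\Big(\frac{8d}m\Big)^d.$$

**Proof.** Use Corollary 3.1(i) together with $\binom md\le(em/d)^d$. For the upper bound, use Proposition 4.1 with $k=\lfloor m/(d+3)\rfloor-1$, which satisfies $k\ge2$ and $k\ge m/(8d)$. $\square$

The next result shows that, for fixed $n\ge4$, the orders in Corollary 3.1(ii) and Proposition 3.1(ii) are also attained.

**Proposition 4.2.** Let $d\ge2$, $n\in\{2d,2d+1\}$ and $k\ge3$. There is an $n$-dimensional polytope with at most $(d+3)(k+1)$ facets whose minimal representation has the following properties:

(i) at least $k+1$ constraints satisfy $R_s\le4k^{1-d}$;

(ii) $\min_s\rho_s(c)\le4k^{-d}$ for every unit vector $c$.

**Proof.** Use the preceding chain without $\mu$, ending at $y^d:=p(1/2)$. The origin is a Slater point. For $t\in k^{-d}(\mathbb Z+1/2)$, Lemma 4.2 shows that $c(t)$ has a unique minimizer in $\mathbb R^{2d}$. By Lemma 4.1(ii), exactly $2d$ constraints are binding there. They are thus linearly independent, and so nonredundant. If $n$ is odd, add a variable restricted to $[0,1]$. Then pass to a minimal representation.

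Consecutive values of $t$ give different vertices of the chain polytope, and hence different binding sets. Lemma 2.2 with $\Delta=2k^{-d}$ gives (ii).

In a closed interval of length $2k^{1-d}$, the number $z(k^{d-1}t)$ takes all the values $(i+1/2)/k$, $i=0,\dots,k-1$. The inequality $j$ of the last link is binding exactly when $j\in\{i,i+1\}$. Since $k\ge3$, each of these $k+1$ inequalities is strongly saturated for one value of $i$ and nonsaturated for another. Lemma 2.2 with $\Delta=2k^{1-d}$ gives (i), and the same small $\eta$ serves for both statements. $\square$

## 5. Excess Information

In the examples above, a constraint of the first link is nonsaturated along almost the whole curve $c(t)$ when $k$ is large. We now remove all such excess information.

The construction uses two chains which carry the optimal solution alternately. When one chain carries it, the variables of the other vanish, so that all its constraints are binding. Every constraint is then replaced with two slightly tilted copies. The tilts are controlled by the working chain, and they single out one copy at a time.

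**Proposition 5.1.** Let $n\ge23$, $k\ge2$ and $L=\lfloor(n-19)/4\rfloor$. There is a system of at most $9nk$ inequalities, which is the minimal representation of a simple $n$-dimensional polytope, with the following property. For every unit vector $c$ and every constraint $s$, there exist nonzero vectors $c^+$ and $c^-$ such that:

(i) $s$ is indispensable at $c^+$ and nonsaturated at $c^-$;

(ii) $\|c^\pm-c\|\le4k^{-L}$, and $c^\pm$ differ from $c$ only in their first two coordinates.

In particular, $R_s\le4k^{-L}$ for all $s$.

**Proof.** Write $n=4L+19+\kappa$, with $0\le\kappa\le3$, and put $N=(L+3)(k+1)\ge12$. Choose four distinct numbers $\theta_{ih}\in(0,1)$, where $i\in\{1,2\}$ and $h\in\{0,1\}$.

*Step 1. The initial system.* The scalar variables are the four numbers $\lambda_{ih}$ and $\nu_1,\dots,\nu_\kappa$. Their sum is 1, and we use this equation to eliminate one of them. Put $\lambda_i=\lambda_{i0}+\lambda_{i1}$. The vector variables are

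$$y_i^0,\dots,y_i^{L-1},\ w_{ih},\ \bar w_{ih}\in\mathbb R^2 .$$

The dimension is $(3+\kappa)+4L+16=n$. By a linear change of variables, we take $\xi=y_1^0+y_2^0$ as the first two coordinates.

The constraints of *side* $i$ are

$$\begin{aligned}
&\lambda_{ih}\ge0,&&h=0,1,\\
&y_i^0\succ_k\cdots\succ_ky_i^{L-1}\succ_kw_{i0}+w_{i1}&&\text{(weight }\lambda_i\text{, first link full)},\\
&w_{ih}\succ_N\bar w_{ih}\succ_N\lambda_{ih}\,p(\theta_{ih})&&\text{(weight }\lambda_{ih}),\ h=0,1.
\end{aligned}$$

We also assign the constraints $\nu_1,\dots,\nu_\kappa\ge0$ to side 1. Each side has at most

$$5+(N-4)+4(N+1)=5N+5\le N^2$$

constraints. Write the whole system as $\sigma_0=\{f_s(x)\ge0,\ s\in S\}$, with $f_s$ affine.

By Lemma 4.2, the functions $q_{w_{ih},\lambda_{ih}}$ are nonnegative on $[0,1]$. Their sum over $h$ is $q_{w_{i0}+w_{i1},\lambda_i}$, so Lemma 4.2 also applies to the two long chains. These chains are bounded. Since each $w_{ih}$ is bounded below and $w_{i0}+w_{i1}$ is bounded above, the $w_{ih}$ are bounded too, and then so are the $\bar w_{ih}$. Taking all the scalar variables equal and all the vector variables zero gives a Slater point.

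*Step 2. Its optimal solutions.* Given $t$, put $\tau=z(k^Lt)$ and $\theta=z(N^2\tau)$. By Lemma 4.2, every feasible point satisfies

$$\begin{aligned}
u(t)'\xi+\varphi(t)&=q_{y_1^0,\lambda_1}(t)+q_{y_2^0,\lambda_2}(t)+\varphi(t)\sum_a\nu_a\\
&\ge k^{-2L}\sum_{j,l}q_{w_{jl},\lambda_{jl}}(\tau)+\varphi(t)\sum_a\nu_a\\
&\ge k^{-2L}N^{-4}\sum_{j,l}\lambda_{jl}(\theta-\theta_{jl})^2+\varphi(t)\sum_a\nu_a\ \ge\ 0 .
\end{aligned}\tag{1}$$

Suppose that $\theta=\theta_{ih}$. Then $0<\tau<1$. If the left side of (1) vanishes, then $\lambda_{ih}=1$ and all the other scalar variables are zero. Moreover, all the terms $q_{y_j^0,\lambda_j}(t)$ and $q_{w_{jl},\lambda_{jl}}(\tau)$ vanish. Lemma 4.2(ii) now determines every vector variable, and its converse part shows that the resulting point is feasible and makes the left side of (1) zero.

Hence $c(t)$ has a unique minimizer $x^t$ in $\sigma_0$. At this point,

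$$\lambda_{ih}=1,\qquad w_{ih}=p(\tau),\qquad (w_{jl},\lambda_{jl})=0_3\ \text{ for }(j,l)\ne(i,h).\tag{2}$$

All the variables of the side opposite to $i$ vanish at $x^t$, as do the $\nu_a$. Thus all the constraints of the opposite side are binding at $x^t$.

*Step 3. Two copies of each constraint.* For each pair $(i,h)$, the equation $z(N^2\tau)=\theta_{ih}$ has $N^2$ solutions in $(0,1)$. Assign distinct solutions $\tau_{sh}$ to the constraints $s$ of the side opposite to $i$. Choose $\gamma>0$ smaller than the squared distance between any two distinct solutions of any one of these four equations. For $s$ on the side opposite to $i$, define

$$\psi_{sh}(x)=\gamma\lambda_{ih}-q_{w_{ih},\lambda_{ih}}(\tau_{sh}),\qquad E_{sh}=\{t\in\mathbb R\mid z(k^Lt)=\tau_{sh}\}.$$

The functions $\psi_{sh}$ are affine. For $t\in E_{sh}$, Step 2 applies with this pair $(i,h)$, and (2) gives

$$f_s(x^t)=0,\qquad\psi_{sh}(x^t)=\gamma>0,\tag{3}$$

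$$\psi_{rh}(x^t)\le0\ \text{ for }r\ne s,\qquad\psi_{r,1-h}(x^t)=0\ \text{ for all }r\in S.\tag{4}$$

Indeed, $\psi_{rh}(x^t)$ equals $\gamma-(\tau_{rh}-\tau_{sh})^2$ if $r$ is on the same side as $s$, and it equals zero otherwise.

For $\delta>0$, consider the system

$$\sigma_\delta=\{f_s(x)\ge\delta\psi_{sh}(x),\ (s,h)\in S\times\{0,1\}\}.$$

As $\delta\to0$, it converges to $\sigma_0$ with each inequality listed twice. For small $\delta$, it therefore defines a polytope with a Slater point. We claim that, for $t\in E_{sh}$ and small $\delta$, the constraint $(s,h)$ is indispensable at $c(t)$ and the constraint $(s,1-h)$ is nonsaturated at $c(t)$.

By (3) and (4), the point $x^t$ violates $(s,h)$ and satisfies all the other constraints of $\sigma_\delta$. To prove that $(s,h)$ is indispensable, it suffices to show that every solution $x$ of $\sigma_\delta$ has $c(t)'x>c(t)'x^t$.

Suppose instead that, along a sequence $\delta\to0$, there are solutions $x_\delta$ with $c(t)'x_\delta\le c(t)'x^t$. Since $x_\delta\ne x^t$, we may assume that

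$$(x_\delta-x^t)/\|x_\delta-x^t\|\to g,\qquad\text{where }\|g\|=1\text{ and }c(t)'g\le0 .$$

Let $r\in S$ satisfy $f_r(x^t)=0$. By (4), both sides of the inequality $f_r\ge\delta\psi_{r,1-h}$ vanish at $x^t$. Evaluating it at $x_\delta$, dividing by $\|x_\delta-x^t\|$ and taking limits, we obtain $\nabla f_r'g\ge0$. Thus $g$ is a feasible direction of $\sigma_0$ at $x^t$ along which the objective does not increase. This contradicts the uniqueness of $x^t$.

For the second part of the claim, Lemma 2.1(ii) shows that all the optimal solutions $x$ of $\sigma_\delta$ approach $x^t$ as $\delta\to0$. By (3) and (4), for small $\delta$ they satisfy

$$f_s(x)-\delta\psi_{s,1-h}(x)\ \ge\ \delta\big(\psi_{sh}(x)-\psi_{s,1-h}(x)\big)>0 .$$

So $(s,1-h)$ is nonsaturated, and the claim is proved.

*Step 4. Conclusion.* The sets $E_{sh}$ are 4-periodic and finite modulo 4, so one $\delta$ serves for all of them. Each constraint $(s,h)$ of $\sigma_\delta$ is then indispensable at $c(t)$ for $t\in E_{sh}$, and nonsaturated at $c(t)$ for $t\in E_{s,1-h}$.

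By Lemma 2.1(ii), these finitely many properties survive a small perturbation of the right-hand side. Choose this perturbation so that a Slater point remains and no $n+1$ constraints are binding at the same point. Every constraint is indispensable somewhere, and so is nonredundant. We thus have the minimal representation of a simple $n$-dimensional polytope.

Each $E_{sh}$ meets every closed interval of length $\Delta=2k^{-L}$. Flattening the system by Lemma 2.2 gives (i) and (ii). Finally, $N\le(n/4)(3k/2)$, so the number of constraints is at most $4(5N+5)\le22N\le9nk$. $\square$

**Corollary 5.1.** The system of Proposition 5.1 has the following properties.

(i) No proper subsystem has the same optimal value as the full system throughout a closed ball of radius $4k^{-L}$ centered at a unit cost vector.

(ii) In the parametric problem with cost vector $(t,1-t,0,\dots,0)'$, $0\le t\le1$, every constraint changes between saturated and nonsaturated at least $k^L$ times.

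**Proof.** For (i), take a constraint which has been omitted and use its vector $c^+$. For (ii), observe that flattening does not affect the classification at $c(t)$. Each interval $]jk^{-L},(j+1)k^{-L}[$ contains a point of $E_{s0}$ and a point of $E_{s1}$, and both copies of $s$ have different status at these two points. $\square$

The radius in Proposition 5.1 cannot be reduced below $\frac12(52k)^{-\lfloor n/2\rfloor}$. Indeed, for $n\ge23$, a polytope with at most $9nk$ facets has

$$K\le2\binom{9nk}{\lfloor n/2\rfloor}\le2(52k)^{\lfloor n/2\rfloor}$$

vertices. On the ball given by Proposition 3.1(ii), every constraint which is not binding at $x^*$ remains nonsaturated. We have not closed the gap between the exponents, roughly $n/4$ and $n/2$.

Our polytopes are very thin in some directions, and this is unavoidable. Suppose that $a_s\ne0_n$ and $R_s<\varepsilon$, and take $c=-a_s/\|a_s\|$. There exist $\tilde c$ within $\varepsilon$ of $c$ and a point $\bar x\in F^*(\tilde c)\cap H_s$. Then every $x\in F$ satisfies

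$$\operatorname{dist}(x,H_s)=-c'(x-\bar x)\le(\tilde c-c)'(x-\bar x)\le\varepsilon\operatorname{diam}F .$$

Some restriction on the dimension is also necessary. For $n=3$, Corollary 3.1(ii) shows that every minimal representation of a three-dimensional polytope has a constraint with $R_s\ge1/12$. The last example shows that, if indispensability and simplicity are not required, all the radii can already be small in dimension five.

**Example 5.1.** Let $v_1,\dots,v_{2k}$, $k\ge3$, be the consecutive vertices of a regular polygon centered at $0_2$, and let

$$F=\operatorname{conv}\big(\{(v_j,v_j,1)\mid j\text{ odd}\}\cup\{(v_j,0_2,0)\mid j\text{ even}\}\big)\subset\mathbb R^5.$$

This is the join of two $k$-gons, so it has $m=2k$ facets. Each facet contains one of the polygons and exactly one edge of the other. Hence, among any six cyclically consecutive indices $j$, each facet contains some corresponding vertex and misses another.

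The vertex with index $j$ is the unique minimizer of $(-v_j,0_3)$, and these directions correspond to parameters $t$ with gaps $O(1/k)$. After flattening by Lemma 2.2, we get $R_s=O(1/m)$ for every $s$. This order is exact, since Corollary 3.1(ii) gives $\max_sR_s\ge1/(10m)$ for every minimal representation of a five-dimensional polytope.
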